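\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{A Short Proof of the Regret Bound for\\ Generalized Low-Rank Matrix Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized low-rank matrix bandit, the mean reward of a $d_1\times d_2$ arm is a known function of its inner product with an unknown matrix $\Theta^*$ of rank $r$. Kang, Hsieh and Lee introduced the two-stage algorithm G-ESTT for this problem, with regret $\tilde O(\sqrt{(d_1+d_2)MrT}/D_{rr})$. Here $M$ bounds the second moments of the exploration score and $D_{rr}$ is the smallest nonzero singular value of $\Theta^*$. We give a short proof of this bound for the same algorithm. It uses no nuclear-norm oracle inequality, no $\sin\Theta$ theorem and no consistency theorem for the maximum likelihood estimator. The main new step shows that in every round, either the confidence intervals are valid or the chosen arm has a large exploration bonus. The additional warm-up, interior-point and design conditions of the original analysis are therefore not needed.
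\end{abstract}

\section{Introduction}

Bandit problems whose actions pair two kinds of objects, such as users and items, lead naturally to matrix features and a low-rank parameter. The G-ESTT algorithm of Kang, Hsieh and Lee \cite{khl} handles such problems under a generalized linear model. Stage 1 samples arms at random and estimates the singular subspaces of $\Theta^*$ by Stein's method. Stage 2 runs an upper confidence bound algorithm that heavily penalizes the directions outside these subspaces.

The main result of \cite{khl} is the regret bound for G-ESTT, their Theorem 4.2. Its proof derives a Frobenius-norm oracle inequality and converts it into a subspace bound by matrix perturbation theory. It then builds confidence intervals that are valid as long as the likelihood estimate stays where the link is steep. To keep the estimate there, it adapts the consistency theory of \cite{chen,li}. This last step requires a sub-Gaussian, well-conditioned design, an interior parameter and a long warm-up \cite[Section 4.2 and Appendix D]{khl}.

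We replace this chain by three short arguments. \textbf{1)} The stage 1 estimator is a thresholded average. It has rank at most $r$ and a small error in operator norm, and the subspace bound follows by one matrix multiplication. \textbf{2)} Stein's identity already forces the exploration design to be well conditioned. With a small net, this controls the noise in stage 2. The net also covers a point that \cite{khl} passes over: the regularizer depends on the stage 1 noise, which stage 2 reuses. \textbf{3)} Consistency is unnecessary. If some arms are badly estimated, we compare the chosen arm with the badly estimated arm along which the link is flattest. The comparison shows that the chosen arm has a large bonus, which can happen only rarely.

\noindent\textbf{Notations:} Put $d=d_1+d_2$, $p=d_1d_2$ and $k=dr-r^2$, so that $k\le p$ and $k\le dr\le 2k$. We write $\inp AB=\tr(A^\top B)$ and $\|x\|_A^2=x^\top Ax$. The vectors $x,x_t,\theta^*\in\R^p$ are the vectorizations of $X,X_t,\Theta^*$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ denote constants that depend only on the exponential family, on $S_0,S_f,\sigma_0,c_\mu,k_\mu,\lambda_0$, and on the constants in the choice of $T_1$. They never depend on the tuning constant $K$ below. The symbol $\tilde O$ also hides logarithms.

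\section{Related Work}

The two-stage scheme and its anisotropic penalty are due to Jun et al.\ \cite{jun}, building on \cite{valko}. Lu et al.\ \cite{lu} introduced the generalized low-rank problem. Among later analyses, Jang et al.\ \cite{jang} combine a thresholded estimator with an operator-norm Wedin theorem, for linear rewards. Xue et al.\ \cite{xue} study a multi-objective variant of G-ESTT that constrains the likelihood estimate and discards the stage 1 samples. These results concern different algorithms, and we know of no other proof for G-ESTT itself.

Our stage 1 assembles known ideas. Operator-norm analysis through soft thresholding goes back to \cite{klt}, and the thresholding form of the Stein estimator is recorded in \cite{liu}. The concentration argument is Minsker's \cite{minsker}. In stage 2, the secant-slope linearization comes from \cite{filippi}, and the self-normalized bound and potential argument follow \cite{ay}. That bound was combined with a net of subspaces in \cite{hu}. A link that flattens out is usually handled by projection \cite{filippi}, warm-up \cite{li} or self-concordance \cite{russac}. We have not found the comparison argument of Proposition \ref{prop:round} in the literature.

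\section{Preliminaries}

At round $t\le T$ the learner chooses $X_t$ from a fixed arm set $\cX\subset\R^{d_1\times d_2}$. Given the past and $X_t$, the reward $y_t$ has density $\exp\{(ys-b(s))/\phi+c(y,\phi)\}$ with $s=\inp{X_t}{\Theta^*}$. Writing $\mu=b'$, we have
\[
y_t=\mu(\inp{X_t}{\Theta^*})+\eta_t,
\]
and the noise $\eta_t$ is assumed $\sigma_0$-sub-Gaussian for every arm. Let $\Theta^*=UDV^\top$ be a singular value decomposition with $D\in\R^{r\times r}$ and smallest singular value $D_{rr}>0$. For an optimal arm $x^*$, put $r_t=\mu(x^{*\top}\theta^*)-\mu(x_t^\top\theta^*)$ and $\mathit{Regret}_T=\sum_{t\le T}r_t$.

\begin{definition}
The score of a random matrix with entrywise densities $p_{ij}$ is the matrix $S(X)$ with entries $-p_{ij}'(X_{ij})/p_{ij}(X_{ij})$. The dilation of a matrix $A$ is $\cH(A)=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$.
\end{definition}

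\begin{assumption}\label{as:score}
The exploration distribution $\mathcal D$ on $\cX$ is a product of continuously differentiable densities $p_{ij}$ on $\R$, and $\E S(X)_{ij}^2\le M$ for all $i,j$.
\end{assumption}

\begin{assumption}
We have $\|\Theta^*\|_F\le S_0$, and $\|X\|_F\le S_0$ for every arm.
\end{assumption}

\begin{assumption}\label{as:link}
Every arm satisfies $0<c_\mu\le\mu'(\inp X{\Theta^*})\le k_\mu$ and $|\mu(\inp X{\Theta^*})|\le S_f$.
\end{assumption}

These are Assumptions 3.3--3.5 of \cite{khl}, with the slope bounds required only at the true predictors. We read their entrywise density as a product density. Their use of Stein's identity also requires this reading; see Appendix \ref{app:clar}.

\section{Main Results}

We recall each stage of the algorithm and state what we prove about it. Theorems \ref{thm:est}--\ref{thm:ests} are numbered as in \cite{khl}. Throughout, Assumptions \ref{as:score}--\ref{as:link} hold, $\delta\in(0,1)$ and $L=\log(2d/\delta)$.

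\subsection{Stage 1: Subspace Exploration}

The first $n=T_1$ arms are drawn independently from $\mathcal D$. Let $\psi(s)=\operatorname{sign}(s)\log(1+|s|+s^2/2)$ act on symmetric matrices through their eigenvalues. Let $\tilde\psi_\nu(A)$ be the upper right block of $\psi(\nu\cH(A))/\nu$. With
\[
v=(4\sigma_0^2+S_f^2)Md,\qquad \nu=\sqrt{2L/(vn)},\qquad \lambda_{T_1}=4\sqrt{2vL/n},
\]
the estimator of \cite{khl} is, after completing the square,
\begin{equation}\label{eq:est}
\widehat\Theta=\arg\min_\Theta\ \|\Theta-Z\|_F^2+\lambda_{T_1}\|\Theta\|_{\mathrm{nuc}},\qquad Z=\frac1n\sum_{i\le n}\tilde\psi_\nu\big(y_iS(X_i)\big).
\end{equation}

\begin{theorem}[Estimation error]\label{thm:est}
Let $\mu^*=\E_{\mathcal D}\,\mu'(\inp X{\Theta^*})\ge c_\mu$. With probability at least $1-\delta/2$, the matrix $\widehat\Theta$ has rank at most $r$ and
\[
\|\widehat\Theta-\mu^*\Theta^*\|_\op\le3\sqrt{2vL/n},\qquad \|\widehat\Theta-\mu^*\Theta^*\|_F^2\le36\,rvL/n.
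\]
\end{theorem}

The proof is in Appendix \ref{app:est}. The Frobenius bound is that of \cite{khl}, with the same constant.

Let $\widehat U,\widehat V$ hold the leading $r$ singular vectors of $\widehat\Theta$, with orthonormal complements $\widehat U_\perp,\widehat V_\perp$. Let $P$ be the orthogonal projector $X\mapsto\widehat U_\perp\widehat U_\perp^\top X\widehat V_\perp\widehat V_\perp^\top$ on $\R^p$. Its kernel has dimension $k$. On the event of Theorem \ref{thm:est},
\begin{equation}\label{eq:B}
\widehat\Theta V(\mu^*D)^{-1}=U+B_1,\quad \widehat\Theta^\top U(\mu^*D)^{-1}=V+B_2,\quad \|B_j\|_\op\le\epsilon:=\frac{3\sqrt{2vL/n}}{c_\mu D_{rr}}.
\end{equation}
The rank bound gives $\widehat U_\perp^\top\widehat\Theta=0$, so $\widehat U_\perp^\top U=-\widehat U_\perp^\top B_1$. Likewise $\widehat V_\perp^\top V=-\widehat V_\perp^\top B_2$. Hence
\begin{equation}\label{eq:tail}
\|P\theta^*\|_2=\|\widehat U_\perp^\top B_1DB_2^\top\widehat V_\perp\|_F\le S_0\epsilon^2.
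\end{equation}

\subsection{Stage 2 of G-ESTT}

Kang, Hsieh and Lee rotate the arms and use a diagonal penalty. We equivalently leave the arms alone and rotate the penalty. For a constant $\lambda_0>0$, set
\[
\Lambda=\lambda_0(I-P)+\lambda_\perp P,\qquad W_t=\Lambda/c_\mu+\sum_{i<t}x_ix_i^\top.
\]
At each round $t>n$, their LowGLM-UCB algorithm uses all earlier data to compute
\begin{align}
\hat\theta_t&=\arg\max_{\theta\in\R^p}\ \sum_{i<t}\big[y_ix_i^\top\theta-b(x_i^\top\theta)\big]-\tfrac12\|\theta\|_\Lambda^2,\label{eq:mle}\\
x_t&\in\arg\max_{x\in\cX}\ \mu(x^\top\hat\theta_t)+\alpha_t\|x\|_{W_t^{-1}}.\label{eq:ucb}
\end{align}

\subsubsection{Overall regret of G-ESTT}

Put $u_t=c_\mu S_0^2t/(k\lambda_0)$ and $\ell=\log(1+u_T)$. The tuning of \cite{khl} is
\begin{equation}\label{eq:tuning}
\begin{gathered}
T_1\asymp\frac{\sqrt{MdrT\log(d/\delta)}}{D_{rr}},\qquad \lambda_\perp=\frac{c_\mu S_0^2T}{k\ell},\qquad S_\perp=K\,\frac{Mdr\log(d/\delta)}{T_1D_{rr}^2},\\
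\alpha_t=\frac{k_\mu}{c_\mu}\Big(a_t+\sqrt{c_\mu\lambda_0}\,S_0+\sqrt{c_\mu\lambda_\perp}\,S_\perp\Big),\\
a_t=\sigma_0\sqrt{k\log(1+u_t)+c_\mu S_0^2t/\lambda_\perp+2\log(2/\delta)}.
\end{gathered}
\end{equation}
In \cite[Eqn.\ (8)]{khl}, $S_\perp$ is an upper bound for $\|P\theta^*\|_2$ whose constant is left implicit. We call that constant $K$.

\begin{theorem}[Regret of G-ESTT]\label{thm:main}
Run G-ESTT with the tuning \eqref{eq:tuning} and any sufficiently large constant $K$. For every horizon $T$, with probability at least $1-\delta$,
\[
\mathit{Regret}_T\lesssim KT_1\log^4(eT)=\tilde O\bigg(\frac{\sqrt{(d_1+d_2)MrT}}{D_{rr}}\bigg).
\]
If $M=O((d_1+d_2)^2)$, this is $\tilde O(\sqrt{(d_1+d_2)^3rT}/D_{rr})$.
\end{theorem}

The proof is in Appendix \ref{app:main}. The additional term $k\sqrt T$ in the statement of \cite{khl} is always dominated, because $k\le S_0^2M$ by \eqref{eq:CR} below and $rD_{rr}^2\le S_0^2$.

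\subsection{Stage 2 of G-ESTS}

The second algorithm of \cite{khl} replaces each arm $x$ by $(I-P)x$ after stage 1. It then calls a $k$-dimensional bandit algorithm.

\begin{theorem}[Regret of G-ESTS]\label{thm:ests}
Suppose that, whenever the mean rewards are misspecified by at most $\kappa$, the stage 2 algorithm has regret $\tilde O(k\sqrt T+\kappa\sqrt kT)$ with probability at least $1-\delta/2$. Take $T_1\asymp\sqrt{M(dr)^{3/2}TL}/D_{rr}$. Then, with probability at least $1-\delta$, G-ESTS has regret $\tilde O\big((\sqrt{M(dr)^{3/2}}/D_{rr}+k)\sqrt T\big)$.
\end{theorem}

This follows directly from \eqref{eq:tail}; see Appendix \ref{app:ests}.

\section{Conclusion}

The regret bound of G-ESTT follows from a thresholding estimate, a noise bound and a one-round comparison. The comparison uses only the monotonicity and basic regularity of the link. It may therefore help with other optimistic algorithms that use an unconstrained likelihood estimate. For changing arm sets our argument needs a lower bound on the horizon (Remark \ref{rem:context}), and we leave open whether that condition can be removed.

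\appendix
\section*{Appendix}

\section{Clarification about the link and the score}\label{app:clar}

\paragraph{The link.} For an arm with predictor $s$, sub-Gaussianity says that
\[
b(s+u)-b(s)-u\mu(s)=\phi\log\E e^{u\eta/\phi}\le\sigma_0^2u^2/(2\phi)\qquad(u\in\R).
\]
So the log-partition function $b$ is finite on $\R$. Hence $\mu$ is smooth, and $\mu'>0$ because the family is nondegenerate. By monotonicity of $\mu$, the left side at $2u$ is at least $u(\mu(s+u)-\mu(s))$. Therefore
\begin{equation}\label{eq:growth}
|\mu(s+u)-\mu(s)|\lesssim|u|\qquad(u\in\R).
\end{equation}

\paragraph{The score.} Write $S=S(X)$ for $X\sim\mathcal D$. The density has compact support, so integration by parts gives Stein's identity $\E[f(X)S]=\E\nabla f(X)$ for continuously differentiable $f$. Taking $f=1$ shows that the independent entries of $S$ are centred. This and the choice $f=\mu(\inp\cdot{\Theta^*})$ give
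\begin{equation}\label{eq:stein}
\E\inp SA^2\le M\|A\|_F^2\ \text{ for all }A,\qquad \E[yS]=\mu^*\Theta^*.
\end{equation}
Taking $f=\inp\cdot A$ gives $\|A\|_F^2=\E[\inp XA\inp SA]$. Cauchy--Schwarz turns this into the Cram\'er--Rao inequality, and taking traces bounds the dimension:
\begin{equation}\label{eq:CR}
\E xx^\top\succeq I/M,\qquad k\le p\le S_0^2M.
\end{equation}

Assumption 3.3 of \cite{khl} explicitly mentions only independence of rows or of columns. That alone does not give Stein's identity for entrywise scores. For a linear link and i.i.d.\ rows, one gets $\E[yS]=\Theta^*J$ with $J_{jl}=\E[X_{1j}S_{1l}]$, which in general has the wrong row space. This is why we take a product density. Our proofs use the score only through \eqref{eq:stein} and \eqref{eq:CR}. They therefore also cover dependent entries when $S$ is the joint score and satisfies the first bound in \eqref{eq:stein}, as in \cite{liu}.

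\section{Proof of Theorem \ref{thm:est}}\label{app:est}

\subsection{A useful lemma}

\begin{lemma}\label{lem:matrix}
Let $Y_1,\dots,Y_n$ be i.i.d.\ symmetric $m\times m$ matrices with $\E e^{Y_1}$ finite. With probability at least $1-me^{-s}$,
\[
\sum_iY_i\preceq n(\E e^{Y_1}-I)+sI.
\]
\end{lemma}

\begin{proof}
For a fixed symmetric $A$ and a random symmetric $Y$, we have $\E\tr e^{A+Y}\le\tr e^{A+\log\E e^Y}$ \cite[Corollary 3.3]{tropp}. Using this $n$ times gives $\E\tr\exp(\sum_iY_i-n\log\E e^{Y_1})\le m$. Apply Markov's inequality and $\log\E e^{Y_1}\preceq\E e^{Y_1}-I$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

By \eqref{eq:stein}, $\E SS^\top\preceq d_2MI$ and $\E S^\top S\preceq d_1MI$. Since $\E[y^2\mid X]\le\sigma_0^2+S_f^2$, we get $\E\cH(yS)^2\preceq vI$. Apply Lemma \ref{lem:matrix} with $s=L$ to $Y_i=\psi(\nu\cH(y_iS(X_i)))$. Because $\psi$ is odd, $\sum_iY_i=n\nu\cH(Z)$. Because $e^{\psi(u)}\le1+u+u^2/2$, with probability at least $1-\delta/2$,
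\[
n\nu\,\cH(Z-\mu^*\Theta^*)\preceq(n\nu^2v/2+L)I=2LI.
\]
That is, $\|Z-\mu^*\Theta^*\|_\op\le\lambda_{T_1}/4$.

The minimizer in \eqref{eq:est} replaces each singular value $\sigma$ of $Z$ by $(\sigma-\lambda_{T_1}/2)_+$ \cite[Theorem 2.1]{ccs}. At most $r$ singular values of $Z$ exceed $\lambda_{T_1}/4$, so $\widehat\Theta$ has rank at most $r$. The triangle inequality gives $\|\widehat\Theta-\mu^*\Theta^*\|_\op\le3\lambda_{T_1}/4$. This difference has rank at most $2r$, which gives the Frobenius bound. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Standard bounds and parameter sizes}

Put $\xi_t=\sum_{i<t}\eta_ix_i$. For a positive definite $A$, put $A_t=A+\sum_{i<t}x_ix_i^\top$.

\begin{lemma}[{\cite[Theorem 1]{ay}}]\label{lem:self}
If $A$ is deterministic, then with probability at least $1-\delta'$, for all $t$,
\[
\|\xi_t\|_{A_t^{-1}}^2\le\sigma_0^2\big(\log(\det A_t/\det A)+2\log(1/\delta')\big).
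\]
\end{lemma}

\begin{proof}
Average the supermartingales $\exp(\theta^\top\xi_t/\sigma_0-\frac12\sum_{i<t}(\theta^\top x_i)^2)$ over $\theta\sim N(0,A^{-1})$. The result is $(\det A/\det A_t)^{1/2}\exp(\|\xi_t\|^2_{A_t^{-1}}/(2\sigma_0^2))$. Apply Ville's maximal inequality.
\end{proof}

Suppose $c_\mu A$ has $k$ eigenvalues equal to $\lambda$ and the rest equal to $\lambda_\perp$. Hadamard's inequality in an eigenbasis of $A$ and concavity of the logarithm give
\begin{equation}\label{eq:det}
\log\frac{\det A_t}{\det A}\le\log\frac{\det A_{t+1}}{\det A}\le k\log\Big(1+\frac{\lambda_0u_t}{\lambda}\Big)+\frac{c_\mu S_0^2t}{\lambda_\perp}.
\end{equation}

Since $\mathit{Regret}_T\le2S_fT$, we may assume $T\ge Kn\log^4(eT)$. The tuning and $rD_{rr}^2\le S_0^2$ give
\[
n^2/T\gtrsim MdL/D_{rr}^2\gtrsim MkL,\qquad S_\perp\asymp Kn/T.
\]
Define $\beta=n/\sqrt{kT\ell}$. Writing $n=(T/n)(n^2/T)$ and using $M\gtrsim k$, we obtain
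\begin{equation}\label{eq:sizes}
n\gtrsim K\ell^4MkL,\qquad \epsilon^2\lesssim n/T,\qquad \beta\gtrsim\sqrt{ML/\ell}\gtrsim\sqrt{kL/\ell}.
\end{equation}
For large $K$ we have $\epsilon\le1/2$, and $\ell\ge1$ because $T\gtrsim Kk$. Also $n\gtrsim\sqrt{kT}$ gives $u_n\gtrsim\sqrt{u_T}$, so
\begin{equation}\label{eq:at}
k\ell\lesssim a_t^2\lesssim k\ell L\qquad(n<t\le T).
\end{equation}

Apply Lemma \ref{lem:matrix} with $s=2L$ to $Y_i=-x_ix_i^\top/S_0^2$, for which $e^{Y_i}-I\preceq Y_i/2$. By \eqref{eq:CR} and \eqref{eq:sizes}, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:design}
W_t\succeq\sum_{i\le n}x_ix_i^\top\succeq\Big(\frac n{2M}-2S_0^2L\Big)I\succeq\frac n{4M}I\qquad(t>n).
\end{equation}
From now on we work on this event and that of Theorem \ref{thm:est}. By \eqref{eq:tail} and \eqref{eq:sizes},
\begin{equation}\label{eq:slack}
\|\theta^*\|_\Lambda\le\sqrt{\lambda_0}\,S_0+C\beta,\qquad \sqrt{\lambda_\perp}\,S_\perp\asymp K\beta.
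\end{equation}
Thus, for large $K$, the last term of $\alpha_t$ absorbs any error of size $C\beta$.

\subsection{The noise bound}

\begin{proposition}\label{prop:noise}
Outside a further event of probability $\delta/4$, for all $n<t\le T$,
\[
\|\xi_t\|_{W_t^{-1}}\lesssim\sqrt{k\ell L}\qquad\text{and}\qquad\|\xi_t\|_{W_t^{-1}}\le a_t+C\beta.
\]
\end{proposition}

\begin{proof}
The matrix $\Lambda$ depends on $\eta_1,\dots,\eta_n$, so we approximate it from a deterministic finite family. Let $\mathcal B$ be the $\epsilon$-ball of pairs $B=(B_1,B_2)\in\R^{d_1\times r}\times\R^{d_2\times r}$ in the norm $\max_j\|B_j\|_\op$. For $B\in\mathcal B$, define $P_B$ like $P$, using the column spaces of $U+B_1$ and $V+B_2$. The singular values of these matrices are at least $1/2$. So the projectors onto their column spaces are $2$-Lipschitz in $B$, and $P_B$ is $4$-Lipschitz. By \eqref{eq:B}, $P=P_B$ for some $B\in\mathcal B$.

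Put $h=S_0^2M/k\ge1$ and $\zeta=(18\ell)^2$. The volume bound in dimension $dr\le2k$ gives an $(\epsilon/\sqrt{h\ell})$-net of $\mathcal B$ with at most $(9h\ell)^k$ points. For a net point $B'$, let
\[
\Lambda'=2\zeta\lambda_0(I-P_{B'})+\lambda_\perp P_{B'},\qquad W_t'=\Lambda'/c_\mu+\sum_{i<t}x_ix_i^\top.
\]
Apply Lemma \ref{lem:self} and \eqref{eq:det} at each net point with $\delta'=(\delta/2)(18h\ell)^{-k}$. Outside total probability $\delta/4$,
\[
\|\xi_t\|_{(W_t')^{-1}}^2\le\sigma_0^2\Big(k\log\Big(\zeta+\frac{u_t}2\Big)+\frac{c_\mu S_0^2t}{\lambda_\perp}+2\log\frac2\delta+2k\log h\Big)\le a_t^2+2\sigma_0^2k\log h,
\]
since $u_t\ge2\zeta$ by \eqref{eq:sizes}. For the net point nearest to $B$, \eqref{eq:sizes} also gives
\[
\|(\Lambda')^{1/2}-\Lambda^{1/2}\|_\op\lesssim\ell+\epsilon\sqrt{\lambda_\perp/(h\ell)}\lesssim\ell^{-1}\sqrt{n/M}.
\]
By \eqref{eq:design} and the triangle inequality, $\|\theta\|_{W_t'}\le(1+C/\ell)\|\theta\|_{W_t}$ for every $\theta$. Passing to dual norms,
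\[
\|\xi_t\|_{W_t^{-1}}\le(1+C/\ell)\sqrt{a_t^2+2\sigma_0^2k\log h}.
\]
Since $M\lesssim T$, we have $\log h\lesssim\ell$, and the first claim follows from \eqref{eq:at}. Using also $\log h\le\sqrt h$, the right side exceeds $a_t$ by at most
\[
\sigma_0^2k\sqrt h/a_t+C\sqrt{kL/\ell}\lesssim\sqrt{ML/\ell}\lesssim\beta.\qedhere
\]
\end{proof}

\subsection{The regret of one round}

\begin{proposition}\label{prop:round}
On the three events above, every round $n<t\le T$ satisfies
\[
r_t\le2\alpha_t\|x_t\|_{W_t^{-1}}\qquad\text{or}\qquad\alpha_t\|x_t\|_{W_t^{-1}}\ge1.
\]
\end{proposition}

\begin{proof}
Write $\Delta=\hat\theta_t-\theta^*$, $w(x)=\|x\|_{W_t^{-1}}$ and $a=\|\xi_t\|_{W_t^{-1}}+\sqrt{c_\mu\lambda_0}\,S_0$. By Proposition \ref{prop:noise}, \eqref{eq:sizes} and \eqref{eq:design},
\begin{equation}\label{eq:aw}
a\lesssim\ell\beta,\qquad a\,w(x)\lesssim1/(\sqrt K\ell)\quad\text{for every arm }x.
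\end{equation}
Define the prediction error and the secant slope by
\[
\err(x)=\mu(x^\top\hat\theta_t)-\mu(x^\top\theta^*)=g(x)\,x^\top\Delta,\qquad g(x)=\int_0^1\mu'(x^\top\theta^*+s\,x^\top\Delta)\,ds.
\]
By \eqref{eq:growth}, $0<g\lesssim1$ on $\cX$. For $F=\{x_1,\dots,x_t,x^*\}$, put
\[
R=\max_{x\in F}|x^\top\Delta|,\qquad \omega=\min\Big\{1,\ \min_{x\in F}\sqrt{g(x)/c_\mu}\Big\}.
\]
The first-order condition for \eqref{eq:mle}, multiplied by $\Delta$, reads
\[
Q:=\sum_{i<t}g(x_i)(x_i^\top\Delta)^2+\|\Delta\|_\Lambda^2=\Delta^\top\xi_t-\Delta^\top\Lambda\theta^*.
\]
Here $Q\ge c_\mu\omega^2\|\Delta\|_{W_t}^2$ and $Q\ge\|\Delta\|_\Lambda^2$. Cauchy--Schwarz therefore gives $\sqrt Q\le\|\xi_t\|_{W_t^{-1}}/(\sqrt{c_\mu}\,\omega)+\|\theta^*\|_\Lambda$. With \eqref{eq:slack} and $|x^\top\Delta|\le\|\Delta\|_{W_t}w(x)$, we conclude that
\begin{equation}\label{eq:basic}
c_\mu\omega^2|x^\top\Delta|\le(a+C\omega\beta)\,w(x)\qquad\text{for all }x.
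\end{equation}

\emph{Case 1: $R\le1$.} The function $\log\mu'$ is Lipschitz on $[-S_0^2-1,S_0^2+1]$, so $c_\mu e^{-CR}\le g\le k_\mu e^{CR}$ on $F$. Then $\omega^2\ge e^{-CR}$, and \eqref{eq:basic} and \eqref{eq:aw} give $Ra\lesssim(a+\beta)/\ell\lesssim\beta$. Hence, for $x\in F$,
\[
|\err(x)|\le\frac{k_\mu}{c_\mu}(1+CR)(a+C\beta)\,w(x)\le\frac{k_\mu}{c_\mu}(a+C'\beta)\,w(x)\le\alpha_tw(x).
\]
The last step uses Proposition \ref{prop:noise} and \eqref{eq:slack}. Comparing $x_t$ with $x^*$ in \eqref{eq:ucb} gives $r_t\le2\alpha_tw(x_t)$.

\emph{Case 2: $R>1$.} Among the arms $x\in F$ with $|x^\top\Delta|>1$, let $z$ minimize $g$. The arms with $|x^\top\Delta|\le1$ have $g\gtrsim1\gtrsim g(z)$, so $g(z)\lesssim\omega^2$. Since $\mu$ is increasing and $\mu'\gtrsim1$ within distance one of $z^\top\theta^*$, we have $|\err(z)|\gtrsim1$. Thus \eqref{eq:basic} gives
\[
1\lesssim|\err(z)|\lesssim(a+\omega\beta)\,w(z).
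\]
For large $K$, this and \eqref{eq:aw} force $a\le\omega\beta$. Putting $q=\beta w(z)$, we obtain
\[
1\lesssim|\err(z)|\lesssim\omega q\le q.
\]
Applying \eqref{eq:basic} to $x_t$ now gives $|\err(x_t)|\lesssim\beta w(x_t)/\omega\lesssim q\beta w(x_t)$. Finally, compare $x_t$ with $z$ in \eqref{eq:ucb}, and use $\alpha_t\gtrsim K\beta$:
\[
Kq\lesssim\alpha_tw(z)\le2S_f+|\err(z)|+|\err(x_t)|+\alpha_tw(x_t)\lesssim q\big(1+\alpha_tw(x_t)\big).
\]
For large $K$, this implies $\alpha_tw(x_t)\ge1$.
\end{proof}

\subsection{Summing over the rounds}

The three events hold together with probability at least $1-\delta$. Put $w_t=\|x_t\|_{W_t^{-1}}$. Since $r_t\le2S_f$, both alternatives of Proposition \ref{prop:round} give $r_t\lesssim(1+\alpha_T)\min\{1,w_t\}$. From $\det W_{t+1}=(1+w_t^2)\det W_t$ and \eqref{eq:det},
\[
\sum_{t=n+1}^T\min\{1,w_t^2\}\le2\sum_{t=n+1}^T\log(1+w_t^2)\le4k\ell.
\]
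By \eqref{eq:at} and \eqref{eq:slack}, $1+\alpha_T\lesssim\sqrt{k\ell L}+K\beta\lesssim(\ell+K)\beta$. Cauchy--Schwarz then yields
\[
\mathit{Regret}_T\lesssim n+(\ell+K)\beta\sqrt{kT\ell}\lesssim(\ell+K)\,n.
\]
As $\ell\lesssim\log(eT)$, this proves Theorem \ref{thm:main}. \qed

\begin{remark}[Changing arm sets]\label{rem:context}
The arm set needs to be fixed only in Case 2, where the earlier arm $z$ must still be available. In that case $1\lesssim q^2\lesssim\beta^2M/n\le nM/(kT)$. So Case 2 never occurs if $T\ge KT_1M/k$. Under this condition, the same proof covers arm sets that change during stage 2.
\end{remark}

\section{Proof of Theorem \ref{thm:ests}}\label{app:ests}

By \eqref{eq:tail} and \eqref{eq:growth}, replacing $x$ by $(I-P)x$ changes each mean reward by at most $\kappa=C\epsilon^2$. For the stated $T_1$,
\[
\kappa\sqrt k\,T\lesssim\frac{MdL\sqrt{dr}\,T}{T_1D_{rr}^2}\lesssim T_1.
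\]
Stage 1 costs at most $2S_fT_1$. The total regret is therefore $\tilde O(T_1+k\sqrt T)$ with probability at least $1-\delta$. \qed

\end{document}
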